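# How Sparse Must a Mechanism Shift Be? A Sharp Threshold for Localizing Shifts among Nonlinear Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Two related datasets are often modeled by structural causal models (SCMs) that differ in a few mechanisms. The hope is that these mechanisms can be located even when the SCMs are too complex to learn. We determine how few they must be. Suppose that $s$ of $d$ mechanisms shift, that each shifted mechanism is a regular nonparametric additive noise model with a bounded number of parents, and that each shift has Chernoff information at most $\gamma$. The graph is unknown, and the invariant mechanisms need no sparsity or smoothness in their parents. We prove that the minimax sample size for recovering the shifted nodes is
$$e^{\gamma s+O(\sqrt s)}\log d\qquad(s\le d/2).$$
The transition is all-or-nothing. With $d^\alpha$ samples, exact recovery is possible up to $s\approx(\alpha/\gamma)\log d$. Just beyond this point, no method can reliably name even one shifted node. We also give a polynomial-time algorithm that uses $e^{O(s)}\log d$ samples, and that attains the optimal exponent for Gaussian shift interventions. In the same class, no sample size suffices to find a leaf of the graph.

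## 1 Introduction

An SCM describes a system as a collection of mechanisms, one per variable, arranged along a directed acyclic graph (DAG). When the system is observed under two conditions, the question of interest is often which mechanisms changed. The *sparse mechanism shift hypothesis* [1] says that few of them do. This suggests looking for the changes directly, since the DAG may be dense and its mechanisms complicated.

Chen, Bello, Aragam and Ravikumar [2] pursued this idea for nonlinear additive noise models (ANMs). They showed that the Hessian of the log-density of the pooled data reveals whether a leaf is shifted. Their algorithm, iSCAN, applies this test while removing leaves one at a time. The result concerns population distributions, and they list sample requirements and non-Gaussian noise as open problems.

This leaves the premise of the approach unsettled. *Can shifts be located at a cost that does not depend on the complexity of the invariant mechanisms, and how sparse must they be?* The following example shows the obstacle.

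**Example 1 (Decoys).** Let $X_1,\dots,X_s$ be independent, with law $N(0,1)$ in the first environment and $N(\mu,1)$ in the second. Give every other variable the invariant mechanism
$$X_l=\mu\,\mathbf 1\Big\{\sum_{i\le s}X_i>s\mu/2\Big\}+N_l,\qquad N_l\sim N(0,1).$$
The indicator guesses the environment correctly except with probability about $e^{-s\mu^2/8}$. Until a wrong guess is observed, all $d$ variables look like shifted roots.

Thus simultaneous shifts let an invariant mechanism imitate a shifted one. Our main theorem says that, to first order in the exponent, nothing worse can happen, however complicated the invariant mechanisms are.

**Contributions.**

- We determine the minimax sample size, including the constant in the exponent (Theorem 1), and show that the transition is all-or-nothing (Theorem 2 and Corollary 1).
- We construct an estimator whose sample size adapts to the total Chernoff information of the shifts (Theorem 3). It allows unknown non-Gaussian noise and needs neither faithfulness nor a causal order.
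- We give a polynomial-time version, which peels off variables by convex programming (Theorem 4).
- We recover the structurally shifted edges at no further cost, and prove that leaves cannot be learned uniformly over the same class (Propositions 1 and 2).

## 2 Preliminaries and Background

We write $[d]=\{1,\dots,d\}$, and $e_j$ for the $j$-th coordinate vector. A node $j$ has an *additive noise mechanism* if $X_j=f_j(X_{\mathrm{PA}_j})+N_j$, where $\mathrm{PA}_j$ is its parent set and $N_j$ is independent of its predecessors.

### 2.1 Data from two environments

As in [2], the environments $h\in\{1,2\}$ share an unknown causal order. For notation we take it to be $1,\dots,d$. No algorithm below uses it. Environment $h$ has law $\mathbb P^h$ and density
$$p^h(x)=\prod_{j=1}^d p_j^h(x_j\mid x_{<j}).$$
The set of *shifted nodes* is $S=\{j:p_j^1\ne p_j^2\}$. Put $\ell_j=\log(p_j^2/p_j^1)$, so that $F^*:=\log(p^2/p^1)=\sum_{j\in S}\ell_j$.

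**Definition 1 (Size of a shift).** The Chernoff information of the shift at $j$, and the total over all shifts, are
$$\gamma_j(x)=-\log\min_{\lambda\in[0,1]}\int p_j^1(y\mid x_{<j})^{1-\lambda}\,p_j^2(y\mid x_{<j})^{\lambda}\,dy,\qquad K=\sup_x\sum_{j\in S}\gamma_j(x).$$

Moving a Gaussian mechanism by $\mu$ noise standard deviations gives $\gamma_j=\mu^2/8$.

**Definition 2 (Interpolated environment).** An interpolated environment is a law whose $j$-th mechanism is proportional to $(p_j^1)^{1-\lambda_j}(p_j^2)^{\lambda_j}$, for measurable functions $\lambda_j(x_{<j})\in[0,1]$. Both $\mathbb P^1$ and $\mathbb P^2$ are examples.

**Problem setting.** Given $n$ independent samples from each environment and a bound $|S|\le s$, with $1\le s\le d$, estimate $S$.

### 2.2 Related Work

The closest work is [2]. For linear models, Wang et al. [3] estimate the difference DAG directly, and Ghoshal et al. [4] and Varici et al. [5] give finite-sample guarantees. The bound in [4] is polynomial in the sparsity of the difference and logarithmic in $d$. Theorem 1 shows that the logarithm survives in our nonlinear class, while the polynomial does not.

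**Nonlinear models.** Score-based ordering [6, 7] underlies iSCAN. Zhu et al. [8] analyze it in finite samples, assuming a Lipschitz joint score and a curvature margin on every edge. UT-IGSP [9] finds unknown targets under a faithfulness condition. Guo et al. [10] prove identifiability and asymptotic consistency for multiple mean shifts within a Markov equivalence class. Perry et al. [11] use sparse shifts to identify the DAG as the number of environments grows. None of these works determines how the sample size must depend on $s$.

**Overlap and testing.** Conditional independence testing is impossible without restrictions [12], and overlap is known to be a strong requirement in high dimensions [13]. Our result identifies the exact exponential price of poor overlap in shift localization.

**Techniques.** Orienting edges by the curvature of the log-density goes back to [14, 6]. Inequality (1) below is an integrated relative of the Cauchy–Schwarz step in [2]. Lemma 4 applies the classical tilting argument [15, 16] one mechanism at a time, much as in adaptive channel discrimination [17]. We also use estimation by pairwise tests [18], logistic regression for density ratios [19], and Maurey's sparsification [20].

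## 3 The Sample Complexity of Identifying Causal Mechanism Shifts

Fix an integer $k\ge0$ and numbers $L\ge2$ and $\kappa\in(0,1]$. Throughout, $c$ and $C$ are positive constants that depend only on $(k,L,\kappa)$ and may change from line to line. We take $\delta\in(0,1/2]$.

**Assumption 1 (All nodes).** For all $j$, $h$ and $x_{<j}$, the function $y\mapsto\log p_j^h(y\mid x_{<j})+Ly^2/2$ is finite and convex. In every interpolated environment, $\mathbb E\,e^{X_j^2/L}\le L$ for all $j$.

The first condition is a noise floor and the second fixes the scale. For a suitable $L$, both hold in Gaussian ANMs whose noise variances lie in a fixed compact subset of $(0,\infty)$ and whose mechanisms are uniformly bounded measurable functions. By induction on the sub-Gaussian norm, boundedness can be relaxed to $|f_j^h(x)|\le B+\sum_iw_{ji}|x_i|$ with $w_{ji}\ge0$ and $\sum_iw_{ji}\le1/2$.

*Nothing else is assumed about the invariant mechanisms.*

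**Assumption 2 (Shifted nodes).** For $j\in S$ and $h\in\{1,2\}$, node $j$ has an additive noise mechanism with parents $A=\mathrm{PA}_j^h$, function $f=f_j^h$ and noise density $e^{-\psi}$, where $\psi=\psi_j^h$. These satisfy:

1. *Regularity.* $|A|\le k$, $|f(0)|\le L$, and $f$ is $L$-Lipschitz in the sup norm. Also $\psi\in C^2$, $\psi'(0)=0$ and $1/L\le\psi''\le L$.
2. *Nonlinearity.* For every $i\in A$ there are $x$ and $t$ with $x\pm te_i\in[-L,L]^A$ and $|f(x+te_i)-2f(x)+f(x-te_i)|\ge\kappa$.
3. *Size.* $\gamma_j\le L$ everywhere, and $|\ell_j(x)-\ell_j(x')|\ge\kappa$ for some $x,x'\in[-L,L]^d$ that differ only in coordinate $j$.

Item 2 quantifies the nonlinearity assumption of [2], for shifted nodes only. A shift may change the parents, the function and the noise law, all of which are unknown.

Let $\mathcal M(d,s,\gamma)$ be the class of pairs of environments that satisfy both assumptions, with $|S|\le s$ and $\gamma_j\le\gamma$ everywhere. Let $n^*(d,s,\gamma)$ be the least $n$ for which some estimator returns $S$ with probability at least $3/4$ throughout this class. In statements about $\mathcal M$, we fix $\gamma>0$ and take $L$ large enough in terms of $\gamma$.

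**Theorem 1 (Minimax sample size).** *For $2\le s\le d-3$,*
$$\frac{1}{8\gamma}\,e^{\gamma(s-1)}\log(d-s+1)\ \le\ n^*(d,s,\gamma)\ \le\ e^{\gamma s+C\sqrt s}\log d .$$
*The lower bound holds even if the causal order is known.*

**Theorem 2 (No partial recovery).** *For any procedure that outputs a single node $\hat\jmath$, there is a pair in $\mathcal M(d,s,\gamma)$ with $|S|=s$ and*
$$\Pr(\hat\jmath\in S)\le s/d+2ne^{-\gamma s}.$$

Both lower bounds use Gaussian ANMs with bounded analytic mechanisms that are nonlinear in every parent. They therefore apply to the model of [2].

**Corollary 1 (Threshold).** *Let $n=\lceil d^\alpha\rceil$ with $\alpha>0$, and let $s/\log d\to\tau\in(0,\infty)$. If $\tau<\alpha/\gamma$, then $S$ can be recovered exactly with probability tending to one, uniformly over $\mathcal M$. If $\tau>\alpha/\gamma$, then for every method the worst-case probability of naming a shifted node tends to zero.*

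The corollary follows from Theorem 2 and from Theorem 3 below with $\delta=1/d$.

**Remark 1.** The same exponent appears in the iSCAN statistic. Consider only the $s$ roots of Example 1, and put $q=(p^1+p^2)/2$ and $\eta=p^2/(p^1+p^2)$. Then $\partial_j^2\log q=-1+\mu^2\eta(1-\eta)$. Its variance under $q$ is at most $\frac{\mu^4}{16}\int\sqrt{p^1p^2}=\frac{\mu^4}{16}e^{-s\mu^2/8}$.

### 3.1 Estimating candidate mechanisms

We first build a candidate $\hat\ell_j$ for every node. It must be accurate when $j\in S$. When $j\notin S$ it may be meaningless, but it must involve only $j$ and its predecessors.

To ensure this, we use a property of the last variable in any set. If an event $E$ depends only on $x_{\le i}$, then (Lemma 1)
$$\mathbb P(E)^2\le e^{Lt^2}\,\mathbb P(E+te_i)\,\mathbb P(E-te_i)\qquad\text{for all }t\in\mathbb R.\tag{1}$$
A nonlinear parent of a shifted node violates (1) on a suitable box that involves its child.

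A *coarse cell* on coordinates $A$ is a half-open cube of the grid $a_0\mathbb Z^A$ inside $[-R_0,R_0)^A$. A *fine cell* is defined likewise, with side $a$ and range $R$. We identify cells with the corresponding events. Appendix A sets all tuning parameters in terms of one input $\Lambda\ge1$.

> **Algorithm 1 (Candidates).** Use the first half of each dataset, with empirical law $\hat{\mathbb P}^h$. Run Steps 1–3 for each $h$.
>
> 1. For $|J|\le k+1$, call $i\in J$ *refuted in $J$* if there are coarse cells $B$ and $B\pm te_i$ on $J$ with
> $$\hat{\mathbb P}^h(B)^2-e^{Lt^2}\,\hat{\mathbb P}^h(B+te_i)\,\hat{\mathbb P}^h(B-te_i)>\eta_0 .$$
> Call $A\subseteq[d]\setminus\{j\}$ *certified for $j$* if $|A|\le k$ and every $i\in A$ is refuted in $A\cup\{j\}$.
> 2. Call such an $A$ *incomplete* if, for some $A'$ certified for $j$, two coarse cells on $A\cup A'$ have the same projection on $A$ but sample means of $X_j$ more than $\kappa/4$ apart. Let $\widehat{\mathrm{PA}}{}_j^h$ be a smallest certified set that is not incomplete, or $\emptyset$ if there is none.
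> 3. For fine cells $I$ on $\widehat{\mathrm{PA}}{}_j^h$ and $I'$ on $\{j\}$, *retain* $I\times I'$ if $\hat{\mathbb P}^h(I\times I')\ge\omega$. On a retained cell, let $\hat g_j^h$ be $\log\frac{\hat{\mathbb P}^h(I\times I')}{a\,\hat{\mathbb P}^h(I)}$, clipped to $[-M,M]$. Everywhere else, let $\hat g_j^h=-M$.
> 4. Put $\hat\ell_j=\hat g_j^2-\hat g_j^1$. Let $V$ be the set of $j$ for which $\inf_B\hat\ell_j-\sup_{B'}\hat\ell_j\ge\kappa/2$ for two coarse cells $B,B'$ on $\widehat{\mathrm{PA}}{}_j^1\cup\widehat{\mathrm{PA}}{}_j^2\cup\{j\}$ that differ only in coordinate $j$.

### 3.2 Separating shifts from decoys

The set $V$ may contain all $d$ nodes, as in Example 1. We prune it by predicting the environment label in the pooled data. For $\theta\in\mathbb R^V$ put $F_\theta=\sum_j\theta_j\hat\ell_j$, and for $U\subseteq V$ put $F_U=\sum_{j\in U}\hat\ell_j$. With $\phi(z)=\log(1+e^z)$, define the logistic risk on a region $\Omega$ by
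$$\mathcal L_\Omega(F)=\mathbb E^1[\mathbf 1_\Omega\,\phi(F)]+\mathbb E^2[\mathbf 1_\Omega\,\phi(-F)].$$
Let $\hat{\mathcal L}_\Omega$ be its empirical version on the second half of the data. We omit $\Omega$ when $\Omega=\mathbb R^d$.

> **Algorithm 2 (Tournament).** Run Algorithm 1 with $\Lambda=1$. For $U,U'\subseteq V$ of size at most $s$, say that $U$ *beats* $U'$ if
> $$\hat{\mathcal L}_\Omega(F_U)<\hat{\mathcal L}_\Omega(F_{U'}),\qquad\text{where }\Omega=\{|F_U-F_{U'}|\ge\kappa/4\}.$$
> Return the set that beats all others, if there is one.

The evidence against a wrong set may be as small as $e^{-K}$, far below the error of a nonparametric estimate. Restricting each comparison to $\Omega$ makes that error proportional to the evidence.

**Theorem 3.** *Under Assumptions 1 and 2, if $n\ge e^{K+C\sqrt s}\log(d/\delta)$, then Algorithm 2 returns $S$ with probability at least $1-\delta$. The algorithm does not need to know $K$.*

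Since $K\le\gamma s$ on $\mathcal M$, this gives the upper bound in Theorem 1.

The tournament compares $d^{O(s)}$ pairs. The next algorithm avoids this enumeration. Put $\Theta=\{\theta\in[0,1]^V:\sum_j\theta_j\le s\}$.

> **Algorithm 3 (Convex peeling).** Run Algorithm 1 with input $\Lambda$. While some coordinate in $V$ is undecided:
>
> 1. For each undecided $j$ and each $b\in\{0,1\}$, compute to accuracy $1/n$ the minimum $v(j,b)$ of $\hat{\mathcal L}(F_\theta)$ over all $\theta\in\Theta$ that have $\theta_j=b$ and agree with the earlier decisions. An infeasible program has value $+\infty$.
> 2. Choose $(j,b)$ with the largest value, and decide $\theta_j=1-b$.
>
> Return $\{j:\theta_j=1\}$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and that $\mathcal L(F^*)\le\Lambda e^{-K}$. If $n\ge\Lambda^Ce^{K+C\sqrt s}\log(d/\delta)$, then Algorithm 3 returns $S$ with probability at least $1-\delta$, in time $n^{O(1)}d^{2k+O(1)}$. In particular:*

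1. *On $\mathcal M(d,s,\gamma)$ one may take $\Lambda=2e^{\gamma s}$, so $e^{Cs}\log(d/\delta)$ samples suffice.*
2. *If each shift adds a constant to a mechanism with Gaussian noise, one may take $\Lambda=2$, so $e^{K+C\sqrt s}\log(d/\delta)$ samples suffice.*

**Remark 2 (Computational complexity).** By Theorems 1 and 4, for $s\le d-3$, shifts can be localized on $\mathcal M$ with $\mathrm{poly}(d)$ samples and time if and only if $s=O(\log d)$.

## 4 On Identifying Structural Differences

Following [2], an edge $i\to j$ into a shifted node is *structurally shifted* if $i$ lies in exactly one of $\mathrm{PA}_j^1$ and $\mathrm{PA}_j^2$.

**Proposition 1.** *Under Assumptions 1 and 2, if $n\ge C\log(d/\delta)$, then with probability at least $1-\delta$ we have $\widehat{\mathrm{PA}}{}_j^h=\mathrm{PA}_j^h$ for all $j\in S$ and both $h$.*

So once $S$ is known, the structurally shifted edges follow. The exponential cost lies entirely in deciding which nodes are shifted. The rest of the graph cannot be learned uniformly.

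**Proposition 2.** *For every $n$ and every procedure that outputs one node, the infimum over $\mathcal M(3,1,\gamma)$ of the probability that this node is a leaf is at most $1/2$. This remains true over Gaussian ANMs with bounded analytic mechanisms that are nonlinear in every parent.*

Localizing shifts is therefore strictly easier than the first step of leaf-removal methods.

## 5 Conclusion

When the invariant mechanisms are left unmodeled, the cost of locating shifts is set by the Chernoff information of the shifts. This gives the sparse mechanism shift hypothesis a quantitative meaning. With $n$ polynomial in $d$, about $\gamma^{-1}\log n$ simultaneous shifts of size $\gamma$ can be located, and in the worst case no more.

### 5.1 Limitations and future work

*Shifted mechanisms.* Unlike the population result of [2], our upper bounds require shifted nodes to have a bounded number of parents.

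*Constants.* The constants deteriorate quickly with $k$, $L$ and $1/\kappa$. The algorithms establish rates, and we have not evaluated them empirically.

*Computation.* We do not know whether the exponent $\gamma$ can be attained in polynomial time on all of $\mathcal M$.

# Supplementary Material

## A Choice of Parameters

The parameters are chosen in the following order.

1. Set $a_0=\kappa/(100L^4)$. The constants $R_0\in a_0\mathbb N$, with $R_0\ge L+1$, and $\eta_0>0$ come from Lemma 3.
2. Let $R\ge R_0$ be a multiple of $a_0$ of order $\sqrt s$, with a large enough constant. Let $M=CR^2$ as in Lemma 6, and put $D=2sM+1\le Cs^2$.
3. Set $\varepsilon=\Lambda^{-1}e^{-C_1\sqrt s}$ with $C_1$ large, so that in particular $\varepsilon\le\kappa/8$. Put $\zeta=\varepsilon/(2s)$.
4. Let $a$ be the largest number of the form $a_0/N$, $N\in\mathbb N$, with $a\le\zeta/(12L^3R)$.
5. Set $\omega=C\log(d/(\varepsilon\delta))/(n\zeta^2)$ with $C$ large.

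For any prescribed constant $C_2$, the sample sizes in Theorems 3 and 4, with $C$ large enough, imply
$$n\ge\varepsilon^{-C_2}e^K\log(d/\delta).\tag{2}$$
We choose $C_2$ last. Each of $s$, $D$, $R$, $1/a$, $1/\zeta$ and $e^{\sqrt s}$ is at most a fixed power of $1/\varepsilon$.

## B Detailed Proofs

We use Bernstein's inequality in the following form. Let $\bar Y$ be the mean of $N$ independent copies of $Y\in[0,b]$, and let $\xi\in(0,1]$. With probability at least $1-2e^{-u}$,
$$|\bar Y-\mathbb EY|\le\xi\,\mathbb EY+\frac{2bu}{\xi N}.\tag{3}$$
By Assumption 2(1), $\psi'(u)$ has the sign of $u$, and
$$|u|/L\le|\psi'(u)|\le L|u|,\qquad u^2/(2L)-C\le\psi(u)\le Lu^2/2+C.\tag{4}$$

### B.1 Proof of Proposition 1

**Lemma 1.** *Inequality (1) holds in every interpolated environment.*

*Proof.* The convexity in Assumption 1 is preserved by geometric means. Hence the $i$-th mechanism satisfies
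$$p_i(y\mid x_{<i})\le e^{Lt^2/2}\sqrt{p_i(y+t\mid x_{<i})\,p_i(y-t\mid x_{<i})}.$$
Multiply by the density of $X_{<i}$, integrate over $E$, and apply Cauchy–Schwarz. ∎

In particular, if $E$ depends only on $x_{\le i}$, then
$$\mathbb P(E+te_i)\ge e^{-Lt^2}\,\mathbb P(E)^2.\tag{5}$$

**Lemma 2.** *In every interpolated environment, a grid cube of side $b\le1/2$ in $[-R',R']^A$, with $|A|\le2k+1$, has probability at least $b^{C'}$. Here $C'$ depends only on $k$, $L$ and $R'$.*

*Proof.* Impose the sides of the cube in causal order. Suppose that those imposed so far define an event $E$ of probability $\pi>0$, and let $i$ be the next coordinate. Put $r^2=L\log(2L/\pi)$. Then $\mathbb P(|X_i|>r)\le\pi/2$.

At most $(2r+1)/b$ grid intervals meet $[-r,r]$. One of them, $I$, therefore satisfies $\mathbb P(E,X_i\in I)\ge\pi b/(4r+2)$. The required side is $I+t$ with $|t|\le r+R'+1$. By (5),
$$\mathbb P(E,X_i\in I+t)\ge e^{-L(r+R'+1)^2}\Big(\frac{\pi b}{4r+2}\Big)^2\ge(\pi b)^{C''},$$
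where $C''$ depends only on $L$ and $R'$. Iterate at most $2k+1$ times. ∎

The next lemma contains Proposition 1.

**Lemma 3.** *There are constants $R_0$ and $\eta_0$ such that, for $n\ge C\log(d/\delta)$, the following holds with probability at least $1-\delta/3$. Every $\widehat{\mathrm{PA}}{}_j^h$ consists of predecessors of $j$, and it equals $\mathrm{PA}_j^h$ when $j\in S$.*

*Proof.* We drop $h$ from the notation.

**Each parent of a shifted node violates (1).** Fix $j\in S$ and $i\in\mathrm{PA}_j$, and take $x^0$ and $t$ from Assumption 2(2). Round $t$ toward zero to a multiple of $a_0$. Put $\Delta_\sigma=f(x^0+\sigma te_i)-f(x^0)$ for $\sigma\in\{0,\pm1\}$. Then $|t|\le L$, $|\Delta_\sigma|\le L^2$ and $|\Delta_1+\Delta_{-1}|\ge\kappa/2$.

Let $u$ have the sign opposite to that of $\Delta_1+\Delta_{-1}$. By convexity and (4),
$$\psi(u-\Delta_1)+\psi(u-\Delta_{-1})-2\psi(u)\ge-\psi'(u)(\Delta_1+\Delta_{-1})\ge\frac{\kappa|u|}{2L}.$$
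Let $I$ be the grid cube of side $a_0$ containing $x^0$, let $I'$ be the grid interval containing $f(x^0)+u$, and put $B=I\times I'$. On $B+\sigma te_i$, the residual $y-f(x)$ is within $2La_0$ of $u-\Delta_\sigma$. By (4), $\psi(y-f(x))$ is then within $\kappa|u|/(16L)+C$ of $\psi(u-\Delta_\sigma)$. Hence
$$\frac{\mathbb P(B+te_i)\,\mathbb P(B-te_i)}{\mathbb P(B)^2}\le\frac{C}{\mathbb P(I)^2}\,e^{-\kappa|u|/(4L)}.$$
Lemma 2 with $R'=L+1$ gives $\mathbb P(I)\ge c$, independently of $u$. Fix a constant $|u|$ for which the right side is at most $e^{-L^3}/2$, and take $R_0\ge|u|+L^2+L+1$. The three boxes are then coarse cells. By Lemma 2 again, for a constant $\eta_0>0$,
$$\mathbb P(B)^2-e^{Lt^2}\,\mathbb P(B+te_i)\,\mathbb P(B-te_i)\ge\mathbb P(B)^2/2\ge2\eta_0 .$$

**Concentration.** Steps 1 and 2 use at most $Cd^{2k+1}$ averages of variables $\mathbf 1_B$ and $X_j\mathbf 1_B$. These are uniformly sub-Gaussian, and every cell involved has probability at least $c$. By a union bound, with probability at least $1-\delta/3$, all statistics in Step 1 are accurate to $\eta_0/2$ and all conditional means in Step 2 are accurate to $\kappa/16$.

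On this event, Lemma 1 shows that the last element of a set is never refuted in it. So every set certified for $j$ consists of predecessors of $j$. By the first part, $\mathrm{PA}_j$ is certified when $j\in S$.

**Selection.** Let $j\in S$. The mean of $X_j$ on a cell of predecessors is the mean of $f$ on that cell plus $\mathbb EN_j$. If $A\supseteq\mathrm{PA}_j$, the sample means compared in Step 2 differ by at most $La_0+\kappa/8<\kappa/4$. So $A$ is not incomplete.

Suppose instead that $A$ omits some $i\in\mathrm{PA}_j$. Assumption 2(2) gives two points of $[-L,L]^{\mathrm{PA}_j}$ that differ only in coordinate $i$ and whose $f$-values are at least $\kappa/2$ apart. Take $A'=\mathrm{PA}_j$, and extend both points by zeros to $A\cup A'$. Their cells have the same projection on $A$, and the sample means differ by at least $\kappa/2-2La_0-\kappa/8>\kappa/4$. So $A$ is incomplete. Step 2 therefore selects $\mathrm{PA}_j$. ∎

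### B.2 Proof of Theorem 3

Let $\nu$ be the *overlap measure*, with density $\min(p^1,p^2)$. We first bound it below by a single interpolated environment.

**Lemma 4.** *There is an interpolated environment $\mathbb T$ such that, for every event $E$ and every $z>0$,*
$$\nu(E)\ge e^{-K-z\sqrt s}\,\big(\mathbb T(E)-C/z^2\big).$$

*Proof.* Fix $j\in S$ and $x_{<j}$, and let $Z(\lambda)$ be the integral in Definition 1. If the two conditional densities agree, take $\lambda_j=1/2$. Otherwise $Z$ is strictly convex with $Z(0)=Z(1)=1$, and we take its unique minimizer $\lambda_j\in(0,1)$, which is measurable in $x_{<j}$. Let $\mathbb T$ be the resulting environment and $p^{\mathbb T}$ its density. Since $Z'(\lambda_j)=0$,
$$\mathbb E_{\mathbb T}[\ell_j\mid X_{<j}]=0 .$$

We next bound the conditional variance. Put $\Delta=f_j^2-f_j^1$, evaluated at $x_{<j}$. By Assumption 2(3) and (4),
$$e^{-L}\le Z(1/2)\le Ce^{-\Delta^2/(8L)},$$
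so $|\Delta|\le C$. Hence $|\ell_j|\le C(1+(x_j-f_j^1)^2)$. The $j$-th mechanism of $\mathbb T$ is at most $e^L(p_j^1+p_j^2)$, so $\mathbb E_{\mathbb T}[\ell_j^2\mid X_{<j}]\le C$.

The invariant mechanisms cancel from the likelihood ratios:
$$\log\frac{p^{\mathbb T}}{p^1}=\sum_{j\in S}\gamma_j+\sum_{j\in S}\lambda_j\ell_j,\qquad
\log\frac{p^{\mathbb T}}{p^2}=\sum_{j\in S}\gamma_j+\sum_{j\in S}(\lambda_j-1)\ell_j .$$
In each identity, the first sum is at most $K$. The second is a sum of martingale differences under $\mathbb T$, with second moment at most $Cs$. By Chebyshev's inequality, $\min(p^1,p^2)\ge e^{-K-z\sqrt s}p^{\mathbb T}$ outside a set of $\mathbb T$-probability at most $C/z^2$. Integrate over $E$. ∎

Call $v\in\mathbb R^V$ *detectable* if it is nonzero and its last nonzero coordinate, in causal order, is $\pm1$. The next lemma shows that earlier candidates cannot cancel that coordinate on the overlap.

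**Lemma 5.** *There is a constant $C_0$ such that, on the event of Lemma 3, every detectable $v$ satisfies*
$$\nu(|F_v|\ge\kappa/4)\ge m:=e^{-K-C_0\sqrt s}.$$

*Proof.* Let $j$ be the last nonzero coordinate, and put $\Omega=\{|F_v|\ge\kappa/4\}$. By Lemma 3, $F_v$ equals $\pm\hat\ell_j$ plus a function of $x_{<j}$, and it depends only on $x_{\le j}$.

Since $j\in V$, Step 4 gives a coarse cell $B$, depending only on $x_{\le j}$, and a number $t$ with $|t|\le2R_0$, such that
$$|F_v(x+te_j)-F_v(x)|\ge\kappa/2\qquad\text{for all }x\in B.$$
Thus $(B\setminus\Omega)+te_j\subseteq\Omega$. Lemma 2 gives $\mathbb T(B)\ge c$. By (5),
$$\mathbb T(\Omega)\ge\max\big\{\mathbb T(B\cap\Omega),\ e^{-4LR_0^2}\,\mathbb T(B\setminus\Omega)^2\big\}\ge c .$$
Apply Lemma 4 with $z$ a large constant. ∎

Put $c_*=\kappa^2/1400$ and $\beta=c_*m/(64D)$. Let $Q$ be the event that all shifted nodes and all their parents, in either environment, lie in $[-R,R)$.

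**Lemma 6.** *Under (2), with probability at least $1-2\delta/3$, the event of Lemma 3 holds together with the following.*

1. *$S\subseteq V$, and $|F^*|\le2sM$ on $Q$.*
2. *There are $G^1,G^2\subseteq Q$ with $\mathbb P^h(G^h)\ge1-\beta$, such that $F_S\le F^*+\varepsilon$ on $G^1$ and $F_S\ge F^*-\varepsilon$ on $G^2$.*

*Proof.* Let $j\in S$. On $Q$ we have $|x_j-f_j^h|\le3LR$. By (4), $|\log p_j^h|\le M$ on $Q$ for a suitable $M=CR^2$, which gives the bound on $F^*$. Also $\log p_j^h$ is $6L^3R$-Lipschitz there, so it varies by at most $\zeta/2$ on each fine cell.

Apply (3) with $\xi=\zeta/16$ to all fine cells on $\mathrm{PA}_j^h$ and on $\mathrm{PA}_j^h\cup\{j\}$, for $j\in S$ and both $h$. There are at most $\varepsilon^{-C}$ of them. By the choice of $\omega$, with probability at least $1-\delta/3$, each such cell satisfies
$$|\hat{\mathbb P}^h(B)-\mathbb P^h(B)|\le\xi\,(\mathbb P^h(B)+\omega).$$
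If $\hat{\mathbb P}^h(B)\ge\omega$, this gives $|\log(\hat{\mathbb P}^h(B)/\mathbb P^h(B))|\le\zeta/4$. If $\hat{\mathbb P}^h(B)<\omega$, it gives $\mathbb P^h(B)\le2\omega$.

The ratio $\mathbb P^h(I\times I')/(a\,\mathbb P^h(I))$ is a weighted average of $p_j^h$ over the cell. Hence $|\hat g_j^h-\log p_j^h|\le\zeta$ on retained cells. On the other fine cells, $\hat g_j^h=-M\le\log p_j^h$. In particular, $\hat g_j^h\le\log p_j^h+\zeta$ throughout $Q$.

Let $G^h$ be the set of $x\in Q$ whose cell is retained in environment $h$ for every $j\in S$. Since $2s\zeta=\varepsilon$, both inequalities in item 2 follow. Moreover,
$$1-\mathbb P^h(G^h)\le(2k+1)sLe^{-R^2/L}+2s\omega\,(2R/a)^{k+1}.$$
Since $K\le Ls$, the first term is at most $\beta/2$ when $R^2/s$ is a large constant. The second is at most $\varepsilon^{-C}\log(d/\delta)/n$, which is at most $\beta/2$ by (2).

It remains to show that $S\subseteq V$. By Lemma 2 and (2), fine cells within the coarse range have probability at least $a^C>2\omega$, so they are retained. Thus $|\hat\ell_j-\ell_j|\le2\zeta\le\kappa/8$ there. Take the coarse cells containing the two points in Assumption 2(3). By (4), $\ell_j$ varies on each by at most $12L^4a_0\le\kappa/8$. The gap in Step 4 is therefore at least $\kappa-4\cdot\kappa/8=\kappa/2$. ∎

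From now on we condition on the first half of the data and assume the event of Lemma 6. Let $\theta^*\in\Theta$ be the indicator vector of $S$. Put
$$\Omega_\theta=\{|F_\theta-F_S|\ge\kappa/4\},\qquad \mathcal B(\Omega)=\mathcal L_{\Omega\cap Q}(F^*).$$
With $z=|F^*|$, the integrand of $\mathcal B$ equals $\min(p^1,p^2)\,(e^z\phi(-z)+\phi(z))$. Since $e^z\phi(-z)\le1$, and $\phi(z)\le D$ on $Q$,
$$\mathcal B(\Omega)\le\min\{(D+1)\,\nu(\Omega),\ \mathcal L(F^*)\}.\tag{6}$$
Note also that $\phi(\pm F_\theta)\le D$ whenever $\|\theta\|_1\le s$.

**Lemma 7.** *Let $\theta\in\Theta$ with $\theta-\theta^*$ detectable, let $\Omega\supseteq\Omega_\theta$, and put $r=c_*m/32$. Suppose that $40\varepsilon\,\mathcal B(\Omega)\le c_*\nu(\Omega_\theta)$ and that*
$$\hat{\mathcal L}_\Omega(F_\theta)\ge(1-2\varepsilon)\mathcal L_\Omega(F_\theta)-r,\qquad
\hat{\mathcal L}_\Omega(F_S)\le(1+\varepsilon)\mathcal L_\Omega(F_S)+r.\tag{7}$$
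*Then $\hat{\mathcal L}_\Omega(F_\theta)-\hat{\mathcal L}_\Omega(F_S)\ge c_*m/4$.*

*Proof.* Since $0\le\phi'\le\phi$, we have $\phi(z+\varepsilon)\le e^\varepsilon\phi(z)$. Lemma 6(2) therefore gives
$$\mathcal L_\Omega(F_S)\le e^\varepsilon\mathcal B(\Omega)+2D\beta.\tag{8}$$

For fixed $x$, the convex function $g(z)=p^1(x)\phi(z)+p^2(x)\phi(-z)$ is minimized at $F^*(x)$. At that point $g''=p^1p^2/(p^1+p^2)\ge\min(p^1,p^2)/2$. Also $|(\log g'')'|\le1$ everywhere. Hence
$$g(F^*+u)-g(F^*)\ge\frac{\min(p^1,p^2)}{4e}\,\min(u^2,1).$$
On $\Omega_\theta\cap G^1\cap G^2$ we have $|F_\theta-F^*|\ge\kappa/4-\varepsilon\ge\kappa/8$. By Lemma 5, $\nu(\Omega_\theta)\ge m$, so this set has $\nu$-measure at least $\nu(\Omega_\theta)-2\beta\ge\nu(\Omega_\theta)/2$. Integrating over $\Omega\cap Q$ and dropping the nonnegative loss outside $Q$ gives
$$\mathcal L_\Omega(F_\theta)\ge\mathcal B(\Omega)+c_*\nu(\Omega_\theta).\tag{9}$$

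By (7)–(9) and $\varepsilon\le1/8$, the difference of the empirical risks is at least
$$\tfrac12c_*\nu(\Omega_\theta)-5\varepsilon\mathcal B(\Omega)-4D\beta-2r
\ \ge\ \big(\tfrac12-\tfrac18-\tfrac1{16}-\tfrac1{16}\big)\,c_*\nu(\Omega_\theta)\ \ge\ c_*m/4.\qquad∎$$

*Proof of Theorem 3.* Let $U\ne S$ be a competitor and $\theta$ its indicator vector. Then $\theta-\theta^*$ is detectable, and the comparison of $U$ with $S$ takes place on $\Omega=\Omega_\theta$. By (6), the first condition of Lemma 7 holds once $40\varepsilon(D+1)\le c_*$. This is true for large $C_1$.

There are at most $(d+1)^s$ competitors. Apply (3) with $\xi=\varepsilon$, $b=D$ and $u=Cs\log(d/\delta)$ to the losses in each comparison with $S$. The additive error is $CDs\log(d/\delta)/(\varepsilon n)$, which is at most $r$ by (2). So (7) holds for all $U$ with probability at least $1-\delta/3$.

By Lemma 7, $S$ then beats every other set. No other set beats $S$, so the algorithm returns $S$. ∎

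### B.3 Proof of Theorem 4

We apply Lemma 7 with $\Omega=\mathbb R^d$. For large $C_1$, (6) gives
$$40\varepsilon\,\mathcal B(\mathbb R^d)\le40\varepsilon\Lambda e^{-K}=40e^{-K-C_1\sqrt s}\le c_*m.$$
Together with Lemma 5, this is the first condition of Lemma 7.

**Inequalities (7) hold uniformly on $\Theta$.** Put $N=\lceil D^2/\varepsilon\rceil$. Given $\theta\in\Theta$, let $\tilde\theta$ be the average of $N$ independent vectors, each equal to $se_j$ with probability $\theta_j/s$ and to zero otherwise. Then $\mathbb E\tilde\theta=\theta$ and $\|\tilde\theta\|_1\le s$. The vector $\tilde\theta$ lies in a set of size at most $(d+1)^N$ that does not depend on $\theta$.

Apply (3) to this set and to $\theta^*$. The additive error $CDN\log(d/\delta)/(\varepsilon n)$ is at most $r$ by (2). So, with probability at least $1-\delta/3$, the second inequality in (7) holds, and
$$\hat{\mathcal L}(F_{\tilde\theta})\ge(1-\varepsilon)\mathcal L(F_{\tilde\theta})-r$$
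for every possible $\tilde\theta$.

For each $x$, Hoeffding's lemma gives $\mathbb E\,e^{\pm(F_{\tilde\theta}-F_\theta)(x)}\le e^{D^2/(2N)}\le e^\varepsilon$. By concavity of the logarithm,
$$\mathbb E\,\phi(\pm F_{\tilde\theta}(x))\le\phi(\pm F_\theta(x)+\varepsilon)\le e^\varepsilon\phi(\pm F_\theta(x)).$$
Using also the convexity of $\mathcal L$, we obtain
$$\hat{\mathcal L}(F_\theta)\ge e^{-\varepsilon}\,\mathbb E\hat{\mathcal L}(F_{\tilde\theta})\ge e^{-\varepsilon}(1-\varepsilon)\,\mathbb E\mathcal L(F_{\tilde\theta})-r\ge(1-2\varepsilon)\mathcal L(F_\theta)-r .$$

**Every decision is correct.** Suppose that all earlier decisions agree with $\theta^*$. For every undecided $j$, the vector $\theta^*$ is feasible for the program $(j,\theta_j^*)$. Hence $v(j,\theta_j^*)\le\hat{\mathcal L}(F_S)$.

Let $l$ be the last undecided node in causal order. If $\theta$ is feasible for $(l,1-\theta_l^*)$, then $\theta-\theta^*$ is detectable. Lemma 7 gives
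$$v(l,1-\theta_l^*)\ge\hat{\mathcal L}(F_S)+c_*m/4 .$$
By (2), $1/n\le c_*m/16$. So the largest computed value belongs to a pair $(j,b)$ with $b\ne\theta_j^*$, and the decision $\theta_j=1-b$ is correct. The algorithm need not know which node is $l$.

**Running time.** Algorithm 1 examines $O(d^{2k+1})$ tuples of coordinates, on grids with at most $\varepsilon^{-C}\le n$ cells. Algorithm 3 then solves $O(d^2)$ convex programs. Their diameters and Lipschitz constants are polynomial in $d$, so projected gradient descent reaches accuracy $1/n$ in $\mathrm{poly}(n,d)$ arithmetic operations.

**The two special cases.** Since $\log(1+w)\le\sqrt w$, we have $\mathcal L(F^*)\le2\int\sqrt{p^1p^2}\le2$. This gives item 1. In item 2, $\int\sqrt{p_j^1p_j^2}\,dx_j=e^{-\gamma_j}$ does not depend on $x_{<j}$. Integrating in reverse causal order gives $\int\sqrt{p^1p^2}=e^{-K}$. ∎

### B.4 Proofs of Theorems 1 and 2

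Put $\mu=\sqrt{8\gamma}$. A *shifted root* is a parentless node with law $N(0,1)$ in environment 1 and $N(\mu,1)$ in environment 2. In the remaining constructions, all shifted nodes are shifted roots, all noises are standard Gaussian, and all mechanisms are bounded by $\max(\mu,1)$. The models thus lie in $\mathcal M$ when $L$ is large in terms of $\gamma$.

*Proof of Theorem 1.* The upper bound is Theorem 3 with $\delta=1/4$.

For the lower bound, let $X_1,\dots,X_{s-1}$ be shifted roots with joint densities $q^1$ and $q^2$. Put $\eta=q^2/(q^1+q^2)$, a logistic function of their sum. In a reference model, every $l\ge s$ has the invariant mechanism
$$X_l=\mu\,\eta(X_1,\dots,X_{s-1})+N_l.$$
For $j\in\{s,\dots,d\}$, model $j$ replaces node $j$ by a shifted root. These $N=d-s+1\ge4$ models share a causal order and have different shifted sets.

The Kullback–Leibler divergence of the data under model $j$ from the data under the reference is
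$$\frac{n\mu^2}{2}\int\big(q^1\eta^2+q^2(1-\eta)^2\big)=\frac{n\mu^2}{2}\int\frac{q^1q^2}{q^1+q^2}\le\frac{n\mu^2}{4}\int\sqrt{q^1q^2}=2\gamma n\,e^{-\gamma(s-1)}.$$
This bounds the mutual information between the data and a uniformly chosen $j$. By Fano's inequality, success probability $3/4$ requires
$$2\gamma n\,e^{-\gamma(s-1)}\ge\tfrac34\log N-\log2\ge\tfrac14\log N.\qquad∎$$

*Proof of Theorem 2.* For a set $S$ of size $s$, make its nodes shifted roots and put $Z=\sum_{i\in S}(X_i-\mu/2)$. Give every other node the invariant mechanism $X_l=\mu/(1+e^{-wZ})+N_l$, where $w>0$. Compare this with a reference model in which all $d$ nodes are shifted roots.

In the limit $w=\infty$, couple the two models through their noises. A sample then differs only if $Z>0$ in environment 1, or $Z\le0$ in environment 2. Each event has probability $\Phi(-\mu\sqrt s/2)\le e^{-\gamma s}/2$. The two laws of the data are therefore within $ne^{-\gamma s}$ in total variation. By Scheffé's lemma, they are within $2ne^{-\gamma s}$ for large finite $w$.

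The reference does not depend on $S$. Averaging over $S$ shows that some $S$ has $\Pr(\hat\jmath\in S)\le s/d$ under the reference. The total variation bound completes the proof. ∎

### B.5 Proof of Proposition 2

Let $Z$ be a shifted root, and consider the invariant mechanisms
$$X=\sin(wZ)+N_X,\qquad Y=\sin(X+w'Z)+N_Y .$$
The only leaf is $Y$. Exchanging $X$ and $Y$ gives a second family, whose only leaf is $X$. In both families, draw $w$ and $w'$ independently and uniformly from $[0,W]$.

Almost surely, the observed values $z_1,\dots,z_{2n}$ are linearly independent over $\mathbb Q$. For every nonzero integer vector $b$, we then have $\mathbb E_w\,e^{\mathrm iw\langle b,z\rangle}\to0$ as $W\to\infty$. So the phases $wz_i$ and $w'z_i$, modulo $2\pi$, converge jointly in law to independent uniform phases.

The likelihood is a bounded continuous function of these phases. In both families, the averaged conditional density of the remaining observations therefore converges pointwise to $\prod_i g(x_i)g(y_i)$. Here $g$ is the density of $\sin U+N$, with $U$ uniform on $[0,2\pi]$ and $N$ an independent standard Gaussian.

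By Scheffé's lemma, the total variation distance between the two averaged laws tends to zero. The two average success probabilities of any procedure thus sum to at most $1+o(1)$. ∎
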